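\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\ps}{\theta_{\mathrm{PS}}}
\newcommand{\Vps}{V_{\mathrm{PS}}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hG}{\widehat G_n}

\title{How Long Does the Central Limit Theorem Last under Performativity?
Sharp Rates and Direct Inference for the Stable Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

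\begin{document}
\maketitle

\begin{abstract}
When a model is retrained on data produced by its own deployment, sampling errors pass from each round to the next. The retrained parameter is known to be asymptotically normal after a fixed number of rounds. We determine the worst-case error of this approximation, up to constants, as a joint function of the batch size $n$, the number of rounds $t$, the feedback strength $\rho$, and the modulus of continuity of the retraining Jacobian. For a Lipschitz Jacobian and $\rho<1$, the error over convex sets is $O(\{n(1-\rho)^3\}^{-1/2})$ uniformly in $t$. The approximation lasts for order $n^{1/3}$ rounds when $\rho=1$, and for $\log n/(4\log\rho)$ rounds when $\rho>1$. Matching lower bounds hold in every dimension $d\ge2$. With one more derivative, a rigidity property of nonexpansive maps extends the horizon at $\rho=1$ to $n^{1/2}$ up to a logarithm, and further smoothness does not improve this exponent. We also construct efficient, asymptotically exact confidence regions for the performative stable point from a single retraining run. They use no score model, policy perturbation, or bias enlargement.
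\end{abstract}

\section{Introduction}

A model that guides decisions changes the population on which it is later retrained. A dropout predictor, for instance, directs tutoring to some students and so alters next year's dropout data. Sampling error in one fit then affects the distribution behind the next fit. A learner who keeps retraining faces a basic question: \textit{for how many rounds, and under how much feedback, does the accumulated error remain Gaussian?}

In performative prediction \citep{perdomo}, deploying $\theta\in\R^d$ induces a distribution $\cD(\theta)$. Population retraining is a map $G$, and a fixed point $\ps$ of $G$ is called performatively stable. Standard assumptions make $G$ Lipschitz with a constant $\rho$ that measures the strength of feedback. Let $\theta_t$ be the population iterates and $\hth_t$ the iterates computed from $n$ fresh observations per round. \citet[Theorem~3.2]{gao}, extending \citet{li}, prove that
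\begin{equation}\label{eq:old}
\sqrt n(\hth_t-\theta_t)\xrightarrow{d}\cN(0,V_t)\qquad\text{for fixed $t$, as $n\to\infty$.}
\end{equation}
They estimate $V_t$ using $d$ extra deployments per round and a correctly specified score model. To cover $\ps$, they enlarge their region by a radius of order $\rho^t$. They leave direct inference on $\ps$ open.

The restriction to fixed $t$ matters. The enlargement is negligible only when $t$ is at least of order $\log n$, and \eqref{eq:old} says nothing about such $t$. Nor does it say how large $n$ must be when feedback is strong, which is when inherited uncertainty is largest.

\paragraph{Our contributions.}
We replace \eqref{eq:old} by finite-sample bounds that hold at every round.
\begin{enumerate}
\item \textbf{The optimal rate at every horizon and feedback strength.}
Theorem~\ref{thm:upper} bounds the error in \eqref{eq:old} over all convex sets, without assuming densities or contraction. For $\rho<1$ the bound is uniform in $t$. Theorem~\ref{thm:lower} shows that it is attained, up to a constant, within the model of \citet{gao}.

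\item \textbf{A longer horizon for smoother maps.}
In the usual delta method, a third derivative does not reduce the error caused by the quadratic term. Here it does, because a smooth nonexpansive map can bend only where it also contracts. Theorem~\ref{thm:smooth} uses this to move the threshold for $1-\rho$ from $n^{-1/3}$ to $n^{-1/2}$, up to a logarithm.

\item \textbf{Direct inference for the stable point.}
Theorem~\ref{thm:ps} gives a confidence region for $\ps$ that uses only the retrained parameters. It attains the optimal covariance of \citet{cutler} with a nearly logarithmic number of deployments.
\end{enumerate}

\subsection{Related Work}

\paragraph{Performative prediction.}
\citet{perdomo} and \citet{mendler} prove convergence of repeated risk minimization and of gradient methods. \citet{mahrous} bound the estimation error of tail-averaged retraining with logarithmically many rounds. These results control the size of the error, whereas we study its law.

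\paragraph{Inference in performativity.}
The closest work is \citet{gao}. \citet{zhang} extend the fixed-round theorem to several players and prove efficiency for the target $\theta_t$. \citet{cutler} prove a central limit theorem at $\ps$ for averaged stochastic gradient steps, redeploying after every observation, and show that its covariance is locally asymptotically minimax. To our knowledge, no rate in \eqref{eq:old} and no version for growing $t$ was previously known.

\paragraph{Normal approximation.}
For a single round we use the Berry--Esseen inequality of \citet{shao}; see \citet{cai} for recent refinements. We combine rounds by Lindeberg's replacement method. Linearizing a dynamical system with small noise is classical \citep{freidlin}, and \citet{diaz} treat growing horizons for one-dimensional maps with external noise. Lemma~\ref{lm:smoothing} is a linear form of the smoothing effect behind amplification by iteration \citep{feldman}. Lemma~\ref{lm:rigid} combines the inequality of \citet{glaeser} with the identity that expresses Christoffel symbols through derivatives of a metric. Our confidence regions use the established devices of independent replication \citep{ibragimov} and batch means \citep{glynn,zhu}.

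\section{Background and Setup}

\subsection{Repeated Risk Minimization}
Write $\E_u$ for expectation under $Z\sim\cD(u)$. For a loss $\ell$ with integrable gradient, let $G(u)$ be the risk minimizer, that is, the zero of $\theta\mapsto\E_u\nabla\ell(Z;\theta)$. Let $\hG(u)$ minimize the average loss over $n$ independent draws from $\cD(u)$. Repeated risk minimization (RRM) and its empirical version (RERM) are
\[
\theta_{s+1}=G(\theta_s),\qquad \hth_{s+1}=\hG(\hth_s),\qquad\hth_0=\theta_0,
\]
with a fresh batch in each round. Put $H(u)=\E_u\nabla^2\ell(Z;G(u))$ and
\[
\Sigma(u)=H(u)^{-1}\operatorname{Cov}_u\{\nabla\ell(Z;G(u))\}H(u)^{-1}.
\]
With $A_s=\nabla G(\theta_s)$ and $\Sigma_s=\Sigma(\theta_s)$, the covariance in \eqref{eq:old} is given by $V_0=0$ and $V_{s+1}=A_sV_sA_s^\top+\Sigma_s$.

\subsection{Assumptions and Notation}

\begin{assumption}[Loss and distribution map]\label{as:pp}
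The loss is twice continuously differentiable in $\theta$, with $0\prec\gamma I\preceq\nabla^2\ell\preceq\beta I$. Its gradient is $\beta$-Lipschitz in $z$. For some $\varepsilon>0$, $W_1(\cD(u),\cD(u'))\le\varepsilon\|u-u'\|$ for all $u,u'$.
\end{assumption}

Then $G$ is $\rho$-Lipschitz with $\rho=\varepsilon\beta/\gamma$ \citep[Theorem~3.5]{perdomo}. We do not assume $\rho<1$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The main example is $\omega(r)=r$. The next assumption concerns only the closed unit balls $\cB_s=\cB(\theta_s,1)$ around the population trajectory.

\begin{assumption}[Regularity up to round $t$]\label{as:reg}
There are a modulus $\omega$ and a constant $L\ge\max(1,\rho)$ such that, for all $s<t$ and $u\in\cB_s$:

(a) $\E_u\|\nabla\ell(Z;G(u))\|^3\le L$.

(b) $G$ is differentiable at $u$, and $\|\nabla G(u)-A_s\|+\|\Sigma(u)-\Sigma_s\|\le L\omega(\|u-\theta_s\|)$.

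(c) $\E_uw_u(Z,r)\le L\omega(r)$ for all $r$, where $w_u(z,\cdot)$ is the modulus of continuity of $\nabla^2\ell(z;\cdot)$ on $\cB(G(u),1)$.

(d) $\Sigma_s\succeq I/L$.
\end{assumption}

The distributions $\cD(u)$ may be mutually singular, as they can be when a discrete population shifts its features. Parts (a)--(c) add nothing to the hypotheses of \eqref{eq:old}.

\begin{proposition}\label{prop:compare}
Assumptions 2.3 and 2.4 of \citet{gao} imply Assumptions~\ref{as:pp} and~\ref{as:reg}(a)--(c) for every $t$. If $\rho<1$, then $L$ and $\omega$ can be chosen independently of $t$. Under the further conditions of their Theorem~3.4, which their confidence regions require, one can take $\omega(r)=r$.
\end{proposition}

Part (d) is used to measure the error over convex sets. Without it, our argument still recovers \eqref{eq:old} (Remark~\ref{rem:singular}).

\paragraph{Notation.}
Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C,c>0$ depend only on $d,\beta,\gamma,L$. In particular, they do not depend on $n$, $t$, $\omega$, or $|1-\rho|$. With the supremum taken over convex Borel sets, define
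\[
\Delta_{n,t}=\sup_{\mathcal C}\bigl|\PP\{\sqrt n(\hth_t-\theta_t)\in\mathcal C\}-\cN(0,V_t)(\mathcal C)\bigr|.
\]
Let $\mu=\min(\rho,1/\rho)$ and
\[
v_t=\sum_{j=0}^{t-1}\rho^{2j},\qquad m_t=\sum_{j=0}^{t-1}\mu^{2j}\asymp\min\Bigl\{t,\frac1{1-\mu}\Bigr\}.
\]
The factor $v_t$ bounds the inflation of the variance, and $m_t$ counts the rounds over which nonlinear effects accumulate. They coincide when $\rho\le1$.

\section{Statistical Inference for RRM}
Section~\ref{sec:clt} gives the optimal rate, Section~\ref{sec:smooth} treats smoother maps, and Section~\ref{sec:ci} constructs confidence regions. Proofs are in Appendix~\ref{app}.

\subsection{Central Limit Theorem of RRM at Every Horizon}\label{sec:clt}

\begin{theorem}[Berry--Esseen bound for RERM]\label{thm:upper}
Under Assumptions~\ref{as:pp} and~\ref{as:reg}, for all $n,t\ge1$,
\[
\Delta_{n,t}\le C\,\mathcal E_{n,t},\qquad
\mathcal E_{n,t}:=\sqrt{m_tv_t}\;\omega\Bigl(\sqrt{v_t/n}\Bigr).
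\]
In particular, if $\rho<1$ and Assumption~\ref{as:reg} holds for all $t$ with the same $L$ and $\omega(r)=r$, then
\[
\sup_{t\ge1}\Delta_{n,t}\le\frac{C}{\sqrt{n(1-\rho)^3}}.
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $d\ge2$, $t\ge2$, $n\ge1$, $\rho\in[1/2,2]$, and let $\omega$ be any modulus. There is a problem satisfying Assumptions~\ref{as:pp} and~\ref{as:reg}, with $\beta=\gamma=1$ and $L$ depending only on $d$, for which
\[
\Delta_{n,t}\ge c\min(1,\mathcal E_{n,t}).
\]
This problem also satisfies Assumptions 2.3 and 2.4 of \citet{gao}.
\end{theorem}

Thus the central limit theorem holds uniformly over the class if and only if $\mathcal E_{n,t}\to0$. Table~\ref{tab} lists the three regimes.

\begin{table}[ht]
\centering
\caption{Worst-case order of $\Delta_{n,t}$, truncated at one, when $\omega(r)=r$.}\label{tab}
\begin{tabular}{lll}
\toprule
Feedback & Error & Error vanishes if and only if\\
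\midrule
$\rho<1$, supremum over $t$ & $\{n(1-\rho)^3\}^{-1/2}$ & $1-\rho\gg n^{-1/3}$\\
$\rho=1$ & $t^{3/2}n^{-1/2}$ & $t\ll n^{1/3}$\\
$\rho\in(1,2]$ fixed & $\rho^{2t}n^{-1/2}$ & $\log n/(4\log\rho)-t\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

When $\rho<1$, centering at $\ps$ in place of $\theta_t$ adds at most $C\sqrt n\,\rho^t\|\theta_0-\ps\|$ to the error, because $V_t\succeq I/L$. Hence, for a fixed problem, the last iterate is asymptotically normal around $\ps$ after $O(\log n)$ rounds and at every later round.

\subsection{Smoother Distribution Maps}\label{sec:smooth}
The worst case in Theorem~\ref{thm:lower} feeds the square of one slowly decaying coordinate into another. For smoother maps, the constraint $\|\nabla G\|\le1$ limits this interaction.

\begin{theorem}[One more derivative]\label{thm:smooth}
(a) Suppose Assumptions~\ref{as:pp} and~\ref{as:reg} hold with $\rho\le1$ and $\omega(r)=r$, and $G$ has an $L$-Lipschitz second derivative on each $\cB_s$, $s<t$. Then
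\[
\Delta_{n,t}\le C\,\frac{m_t\log(2m_t)}{\sqrt n}.
\]
(b) For $d\ge2$ and $\rho\in[1/2,1]$, there is a single such problem, with $G$ analytic and constants depending only on $d$, for which $\Delta_{n,t}\ge c\,m_t/\sqrt n$ whenever $t\ge2$ and $m_t\le\sqrt n/20$.
\end{theorem}

The factor $m_t^{3/2}$ of Theorem~\ref{thm:upper} thus drops to $m_t\log(2m_t)$. The approximation holds for all $t$ when $1-\rho\gg\log n/\sqrt n$, and for $t\ll\sqrt n/\log n$ when $\rho=1$.

\subsection{Confidence Regions for the Trajectory and the Stable Point}\label{sec:ci}
For $J>d$ vectors with mean $\bar x$ and sample covariance $S$, Hotelling's region is
\[
\mathcal R(x_1,\dots,x_J)=\Bigl\{\theta:J(\bar x-\theta)^\top S^{-1}(\bar x-\theta)\le\tfrac{d(J-1)}{J-d}F_{d,J-d,1-\delta}\Bigr\}.
\]
Here $F_{d,J-d,1-\delta}$ is a quantile of the $F$ distribution, and the region is empty if $S$ is singular.

\begin{corollary}[Confidence region for $\theta_t$]\label{cor:rep}
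Fix $J>d$ and run RERM independently $J$ times. Along any sequence of problems and horizons on which the bound of Theorem~\ref{thm:upper} or~\ref{thm:smooth}(a) tends to zero,
$\PP\{\theta_t\in\mathcal R(\hth_t^{(1)},\dots,\hth_t^{(J)})\}\to1-\delta$.
\end{corollary}

This region needs no score model, although it is wide when $J$ is close to $d$. For $\ps$, one run suffices. Discard $b$ rounds and divide the next $Jk$ iterates into $J$ blocks of length $k$:
\[
\bar\theta_j=\frac1k\sum_{s=b+(j-1)k}^{b+jk-1}\hth_s,\qquad\bar\theta=\frac1J\sum_{j=1}^J\bar\theta_j.
\]
Let $A=\nabla G(\ps)$ and $\Vps=(I-A)^{-1}\Sigma(\ps)(I-A)^{-\top}$.

\begin{theorem}[Direct confidence region for $\ps$]\label{thm:ps}
Suppose Assumptions~\ref{as:pp} and~\ref{as:reg} hold for all $t$, with $\omega(r)=r$ and $\kappa=1-\rho>0$. The problem and the integers $b$, $k$, $J>d$ may depend on $n$, provided $d,\beta,\gamma,L$ are fixed. Assume that
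\begin{equation}\label{eq:window}
\rho^b\|\theta_0-\ps\|\le n^{-1/2},\qquad \frac{J}{k\kappa}\to0,\qquad\frac{Jk}{n\kappa^2}\to0.
\end{equation}
Then
\[
\sqrt{nJk}\,\Vps^{-1/2}(\bar\theta-\ps)\xrightarrow{d}\cN(0,I),\qquad
\PP\{\ps\in\mathcal R(\bar\theta_1,\dots,\bar\theta_J)\}\to1-\delta.
\]
If $J\to\infty$, the sample covariance $S$ of the block means satisfies $nk\,\Vps^{-1/2}S\,\Vps^{-1/2}\xrightarrow{P}I$.
\end{theorem}

The conditions \eqref{eq:window} can be met exactly when $n\kappa^3\to\infty$, which is the threshold in Table~\ref{tab}.

\paragraph{Comparison with \citet{gao} and \citet{cutler}.}
For a fixed problem with $\rho<1$, take $b=k=\lceil\log n\log\log n\rceil$ and $J=d+\lceil\log\log n\rceil$. This choice satisfies \eqref{eq:window} for large $n$ without knowledge of $\varepsilon$, $\beta$, $\gamma$, or $\|\theta_0-\ps\|$. The discarded fraction of the data tends to zero. With $N$ the total sample size, we obtain $\sqrt N(\bar\theta-\ps)\xrightarrow{d}\cN(0,\Vps)$ and a region of diameter $O_P(N^{-1/2})$. The matrix $\Vps$ is the locally minimax covariance of \citet{cutler}, since $H(\ps)(I-A)$ is the Jacobian of $u\mapsto\E_u\nabla\ell(Z;u)$ at $\ps$. It is attained here with $O(\log N(\log\log N)^2)$ deployments in place of $N$. By contrast, the enlarged region of \citet{gao} does not shrink to a point when $t$ is fixed.

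\section{Statistical Inference for RGD}
Fix a step size $0<\alpha\le2/(\beta+\gamma)$. For repeated gradient descent (RGD), redefine
\[
G(u)=u-\alpha\E_u\nabla\ell(Z;u),\qquad
\hG(u)=u-\frac\alpha n\sum_{i=1}^n\nabla\ell(Z_i;u),
\]
$\Sigma(u)=\alpha^2\operatorname{Cov}_u\{\nabla\ell(Z;u)\}$, and $\rho=1-\alpha(\gamma-\varepsilon\beta)$. In Assumption~\ref{as:reg}, evaluate the gradient in (a) at $u$ and drop (c).

\begin{corollary}\label{cor:rgd}
With these definitions, Theorems~\ref{thm:upper}, \ref{thm:smooth}(a), and~\ref{thm:ps} and Corollary~\ref{cor:rep} hold for repeated empirical gradient descent.
\end{corollary}

\section{Conclusion}
We have determined how the accuracy of the Gaussian approximation to retraining depends on the horizon and on the strength of feedback. We have also shown that an unperturbed run supports efficient inference on the stable point. We do not close the logarithmic gap in Theorem~\ref{thm:smooth}, our lower bounds require $d\ge2$, and we do not track how the constants depend on $d$.

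\appendix
\section{Theoretical Details}\label{app}

Fix $t$ and write $m=m_t$, $v=v_t$, $\omega_n=\omega(n^{-1/2})$, $e_s=\hth_s-\theta_s$, and $I_s=\mathbf 1\{\|e_s\|\le1\}$. Concavity gives $\omega(r)\ge r$ on $[0,1]$ and $\omega(\lambda r)\le(1+\lambda)\omega(r)$. Since $\mu^{2j}\ge1-2j(1-\mu)$,
\begin{equation}\label{eq:m}
\tfrac18\min\{s,(1-\mu)^{-1}\}\le m_s\le\min\{s,(1-\mu)^{-1}\},\qquad
\mu^j\le e^{1-j/(8m)}\quad(0\le j\le t).
\end{equation}
The last bound holds because either $t\le8m$ or $1-\mu\ge1/(8m)$. Also $v_s=m_s\max(1,\rho)^{2(s-1)}$. If $\rho\ge1$, then $t\le\sqrt{mv}$ by Cauchy--Schwarz.

\subsection{Proof of Proposition~\ref{prop:compare}}
All balls in Assumption~\ref{as:reg} lie in one compact convex set $K$, which can be chosen independently of $t$ if $\rho<1$. In this proof constants may depend on $K$. Assumption~2.3 of \citet{gao} gives Assumption~\ref{as:pp} and part (a). Their Proposition~3.1 shows that $G$ is continuously differentiable.

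Their score bound implies that the densities satisfy $|p(z;u)/p(z;u')-1|\le C\|u-u'\|$ on $K$. Let $w(z,\cdot)\le\beta$ be the modulus of continuity of $\nabla^2\ell(z;\cdot)$ on $K$. Then $\sup_{u\in K}\E_uw(Z,r)\le C\E_{\theta_0}w(Z,r)$, which tends to zero with $r$ by dominated convergence. The same ratio bound shows that the gradient covariance is Lipschitz in $u$, and that
\[
\|H(u)-H(u')\|\le C\|u-u'\|+\E_uw(Z,\rho\|u-u'\|).
\]
So $\Sigma$ is continuous, and a normalized concave majorant of these moduli gives (b) and (c). Under their further conditions, $\E_uw(Z,r)\le Cr$, and both factors in their formula for $\nabla G$ are Lipschitz on compact sets. This gives $\omega(r)=r$.\qed

\subsection{Preparation Lemmas}
We use the following result \citep[Corollary~2.2]{shao}. Let $Z_1,\dots,Z_n$ be independent, and let $W=\sum_i\xi_i$, where $\xi_i$ is a centered function of $Z_i$ and $\operatorname{Cov}(W)=I$. Let $D$ be a function of the sample and $O$ an event. Suppose $\Lambda\ge\|D\|\mathbf 1_O$ and $\Lambda^{(i)}$ is independent of $Z_i$. Then the distance over convex sets between $W+D$ and $\cN(0,I)$ is at most
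\begin{equation}\label{eq:sz}
259\sqrt d\sum_i\E\|\xi_i\|^3+2\E[\|W\|\Lambda]+2\sum_i\E\bigl[\|\xi_i\|\,|\Lambda-\Lambda^{(i)}|\bigr]+\PP(O^c).
\end{equation}

\begin{lemma}[One round]\label{lm:one}
Let $s<t$ and $U=\sqrt n\{\hG(u)-G(u)\}$.

(i) If $u\in\cB_s$, then $\E\|U\|^3\le C$ and $U=W+D$ with $\E\|D\|\le C\omega_n$. Here $W$ is $n^{-1/2}$ times a sum of i.i.d.\ centered vectors with covariance $\Sigma(u)$ and third moment at most $C$.

(ii) If also $\Sigma(u)\succeq I/(2L)$, the distance over convex sets between $U$ and $\cN(0,\Sigma(u))$ is at most $C\omega_n$.

(iii) For every $u\in\R^d$, $\E\|\hG(u)-\theta_{s+1}\|\le\rho\|u-\theta_s\|+C/\sqrt n$.
\end{lemma}

\begin{proof}
(i) Let $g_i=\nabla\ell(Z_i;G(u))$, and view $\zeta_i=(g_i,\nabla^2\ell(Z_i;G(u))-H(u))$ as a centered Euclidean vector. Put
\[
T=n^{-1/2}\sum_i\zeta_i,\qquad T^{(i)}=T-n^{-1/2}\zeta_i,\qquad\bar w=\frac1n\sum_iw_u(Z_i,n^{-1/2}).
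\]
Rosenthal's inequality gives $\E\|T\|^3\le C$, and strong convexity gives $\|U\|\le\|T\|/\gamma$.

Let $\bar H\succeq\gamma I$ be the empirical Hessian averaged over the segment from $G(u)$ to $\hG(u)$. Then $U=-\bar H^{-1}n^{-1/2}\sum_ig_i$. Set $W=-H(u)^{-1}n^{-1/2}\sum_ig_i$. If the segment has length at most one, cut it into at most $1+\|U\|$ pieces of length at most $n^{-1/2}$. The empirical Hessian then varies along it by at most $(1+\|U\|)\bar w$. Otherwise it varies by at most $\beta\le\beta\|U\|/\sqrt n$. Hence $\|\bar H-H(u)\|\le C(1+\|T\|)(n^{-1/2}+\bar w)$, and
\[
\|D\|\le C(1+\|T\|^2)(n^{-1/2}+\bar w).
\]
By symmetry, independence, and $w_u\le\beta$,
\[
\E[\|T\|^2\bar w]\le2\E\|T^{(1)}\|^2\,\E\bar w+2\beta\E\|\zeta_1\|^2/n\le C\omega_n.
\]
Therefore $\E\|D\|\le C\omega_n$.

(ii) Standardize by $\Sigma(u)^{-1/2}$ and apply \eqref{eq:sz} with
\[
O=\{\bar w\le2L\omega_n\},\qquad\Lambda=C\omega_n(1+\|T\|^2),\qquad\Lambda^{(i)}=C\omega_n(1+\|T^{(i)}\|^2).
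\]
The first two terms are at most $C\omega_n$. So is the third, since $|\Lambda-\Lambda^{(i)}|\le C\omega_n(\|T^{(i)}\|\|\zeta_i\|/\sqrt n+\|\zeta_i\|^2/n)$ and $\|\xi_i\|\le C\|\zeta_i\|/\sqrt n$. Finally $\operatorname{Var}(\bar w)\le\beta L\omega_n/n$, so $\PP(O^c)\le C/(n\omega_n)\le C\omega_n$.

(iii) Draw i.i.d.\ pairs $(Z_i,Z_i')$ from an optimal coupling of $\cD(u)$ and $\cD(\theta_s)$. By strong convexity, the two empirical minimizers differ by at most $(\beta/\gamma)n^{-1}\sum_i\|Z_i-Z_i'\|$. Take expectations and apply (i) at $\theta_s$.
\end{proof}

Over a long horizon the iterates may leave the balls $\cB_s$, and outside them we control only a first moment. The next lemma handles these excursions.

\begin{lemma}[Moments]\label{lm:mom}
There is a constant $c_0\in(0,1)$ such that, if $\sqrt{mv}\,\omega_n\le c_0$, then
\[
\E\min(\|e_s\|,\|e_s\|^2)\le Cv_s/n\qquad(s\le t).
\]
If also $\rho\le1$ and $\omega(r)=r$, then $\E\min(\|e_s\|,\|e_s\|^4)\le C/n$.
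\end{lemma}

\begin{proof}
Fix a smooth, concave, nondecreasing $\chi$ with $\chi(r)=2r$ on $[0,1/4]$ and $\chi=1$ on $[1,\infty)$. For $p\in\{2,4\}$, let
\[
\phi_p(x)=\|x\|\,\chi(\|x\|)^{p-1}\asymp\min(\|x\|,\|x\|^p).
\]
Then $\phi_p(x)\le\|x\|$, with equality when $\|x\|\ge1$. Both functions have bounded first and second derivatives. Moreover, $\|\nabla\phi_2\|^2\le C\phi_2$ and $\|\nabla\phi_4(x)\|+\|\nabla^2\phi_4(x)\|\le C\min(\|x\|^2,1)$.

Condition on $\hth_s$. If $I_s=0$, Lemma~\ref{lm:one}(iii) gives
\begin{equation}\label{eq:far}
\E[\phi_p(e_{s+1})\mid\hth_s]\le\rho\|e_s\|+C/\sqrt n\le(\rho+C\omega_n)\phi_p(e_s).
\end{equation}
If $I_s=1$, write $e_{s+1}=y_s+U/\sqrt n$, where $y_s=G(\hth_s)-\theta_{s+1}$. Since $\|y_s\|\le\rho\|e_s\|$, we have $\phi_2(y_s)\le\max(\rho,\rho^2)\phi_2(e_s)$. Taylor's formula and $\|\E U\|\le C\omega_n$ give
\begin{equation}\label{eq:near}
\E[\phi_2(e_{s+1})\mid\hth_s]\le\phi_2(y_s)+C\|\nabla\phi_2(y_s)\|\frac{\omega_n}{\sqrt n}+\frac Cn\le(1+C\omega_n^2)\phi_2(y_s)+\frac Cn.
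\end{equation}
Thus $\E\phi_2(e_s)\le Cn^{-1}\sum_{j<s}\lambda^j$ with $\lambda=\max(\rho,\rho^2)+C\omega_n$. We check that $\sum_{j<s}\lambda^j\le Cv_s$, using \eqref{eq:m}.
\begin{itemize}
\item If $\rho\ge1$, then $t\omega_n\le c_0$, so $\lambda^j\le C\rho^{2j}$.
\item If $\rho<1$ and $t\le1/(1-\rho)$, then $t\omega_n\le8c_0$. So $\lambda^j\le C$, while $s\le8v_s$.
\item Otherwise $\omega_n\le8c_0(1-\rho)$, so $\lambda\le(1+\rho)/2$ for small $c_0$. The sum is then at most $\min\{s,2/(1-\rho)\}\le16v_s$.
\end{itemize}

For the second claim, suppose $I_s=1$. On the segment from $y_s$ to $e_{s+1}$ we have $\|\nabla^2\phi_4\|\le C(\|y_s\|^2+\|U\|/\sqrt n)$. Hence
\[
\E[\phi_4(e_{s+1})\mid\hth_s]\le\rho\phi_4(e_s)+C\|e_s\|^2/n+Cn^{-3/2}.
\]
Now $\E[I_s\|e_s\|^2]\le Cm/n$ and $m\le\sqrt n$. Together with \eqref{eq:far}, this gives $\E\phi_4(e_{s+1})\le\lambda\E\phi_4(e_s)+Cn^{-3/2}$. So $\E\phi_4(e_s)\le Cmn^{-3/2}\le C/n$.
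\end{proof}

For $s<t$, let $\Phi_s=A_{t-1}\cdots A_{s+1}$, with $\Phi_{t-1}=I$. Define
\[
\Gamma_s=\sum_{i=s}^{t-1}\Phi_i\Sigma_i\Phi_i^\top,\qquad M_s=\Gamma_s^{-1/2}\Phi_s,\qquad a_j=\Bigl(\sum_{i=0}^{j-1}\rho^{-2i}\Bigr)^{-1/2}.
\]
Then $\Gamma_0=V_t$. The matrix $M_s$ compares a displacement made in round $s$ with the noise added from that round on. The sequence $a_j$ decreases from $a_1=1$, and
\begin{equation}\label{eq:a}
a_j\le\rho^{(j-1)/2}/\sqrt j,\qquad \rho a_{j-1}\le Ca_j.
\end{equation}
The first bound is the inequality of arithmetic and geometric means. The second follows from $a_j^{-2}=1+(\rho a_{j-1})^{-2}$ and $\rho a_{j-1}\le L$.

\begin{lemma}[Smoothing]\label{lm:smoothing}
$\|M_s\|\le\sqrt L\,a_{t-s}$.
\end{lemma}
\begin{proof}
For $i\ge s$ and any $y$, $\|\Phi_s^\top y\|\le\rho^{i-s}\|\Phi_i^\top y\|$. So $y^\top\Gamma_sy\ge L^{-1}a_{t-s}^{-2}\|\Phi_s^\top y\|^2$.
\end{proof}

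\begin{lemma}[Replacement]\label{lm:tel}
Let $R_s=G(\hth_s)-\theta_{s+1}-A_se_s$. Then
\[
\Delta_{n,t}\le\sqrt n\sum_{s<t}\E[I_s\|M_sR_s\|]
+C\sum_{s<t}a_{t-s}\,\E\bigl[\omega_n+I_s\,\omega(\|e_s\|)+(1-I_s)\sqrt n\|e_s\|\bigr].
\]
\end{lemma}

\begin{proof}
Fix a convex set $\mathcal C$ and put $h_t=\mathbf 1_{\mathcal C}$. With $N_s\sim\cN(0,\Sigma_s)$, define backward in $s$
\[
f_s(y)=\E h_{s+1}(y+N_s),\qquad h_s(x)=f_s(A_sx).
\]
Then $f_s(y)=\cN(M_sy,I)(\Gamma_s^{-1/2}\mathcal C)$. In particular, $h_0(0)=\cN(0,V_t)(\mathcal C)$ and $|f_s(y)-f_s(y')|\le\|M_s(y-y')\|$. For $s\le t-2$, Lemma~\ref{lm:smoothing} and \eqref{eq:a} give $\|M_{s+1}A_{s+1}\|\le Ca_{t-s}$. Differentiating the Gaussian density then bounds the first three derivatives of $h_{s+1}$ by $Ca_{t-s}$.

With $X_s=\sqrt n\,e_s$, the error for $\mathcal C$ equals $\sum_{s<t}\E[h_{s+1}(X_{s+1})-h_s(X_s)]$. We bound each term given $\hth_s=u$.

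Suppose $I_s=1$. Then $X_{s+1}=y+U$ with $y=A_sX_s+\sqrt nR_s$, and $|f_s(y)-h_s(X_s)|\le\sqrt n\|M_sR_s\|$. It remains to show that
\[
|\E h_{s+1}(y+U)-\E h_{s+1}(y+N_s)|\le Ca_{t-s}\{\omega_n+\omega(\|e_s\|)\}.
\]
For $s\le t-2$, dropping $D$ costs at most $Ca_{t-s}\omega_n$. Next replace the $n$ summands of $W$, one at a time, by independent $\cN(0,\Sigma_s/n)$ vectors. By Taylor's formula each replacement costs at most $Ca_{t-s}(\|\Sigma(u)-\Sigma_s\|/n+n^{-3/2})$, and the claim follows. For $s=t-1$ the claim is trivial unless $\omega(\|e_s\|)\le1/(2L^2)$. In that case Lemma~\ref{lm:one}(ii) applies. By Pinsker's inequality, $\cN(0,\Sigma(u))$ and $\cN(0,\Sigma_s)$ are within $C\omega(\|e_s\|)$ in total variation, which gives the claim.

Suppose $I_s=0$, so that $\|X_s\|\ge1$. For $s\le t-2$, the Lipschitz bound on $h_{s+1}$ and Lemma~\ref{lm:one}(iii) bound the term by $Ca_{t-s}\|X_s\|$. For $s=t-1$ this bound is trivial.
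\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\Delta_{n,t}\le1$, we may assume $\mathcal E_{n,t}\le c_0$. Then Lemma~\ref{lm:mom} applies and $v\le n$. Let $r_s=\sqrt{v_{s+1}/n}\in[n^{-1/2},1]$. The lemma gives
\[
\E[I_s\|e_s\|^2]+\E[(1-I_s)\|e_s\|]\le Cr_s^2.
\]
If $I_s=1$, then $\|R_s\|\le L\|e_s\|\omega(\|e_s\|)$. Also $\omega(\|e_s\|)\le\omega(r_s)(1+\|e_s\|/r_s)$ and $r_s\le\omega(r_s)$. Round $s$ therefore contributes at most $Ca_{t-s}\sqrt{v_{s+1}}\,\omega(r_s)$ to the bound in Lemma~\ref{lm:tel}.

Put $j=t-s$. Since $v_{s+1}\le v\max(1,\rho)^{-2(j-1)}$, \eqref{eq:a} gives $a_j\sqrt{v_{s+1}}\le\sqrt v\,\mu^{(j-1)/2}/\sqrt j$. By \eqref{eq:m},
\[
\Delta_{n,t}\le C\sqrt v\,\omega\bigl(\sqrt{v/n}\bigr)\sum_{j\ge1}\frac{e^{-j/(16m)}}{\sqrt j}\le C\,\mathcal E_{n,t}.
\]
For $\rho<1$ we have $m=v\le1/(1-\rho)$, which gives the last assertion.\qed

\begin{remark}\label{rem:singular}
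Suppose Assumption~\ref{as:reg}(d) is dropped and $t$ is fixed. Take for $h_t$ a bounded function with three bounded derivatives. All $f_s$ and $h_s$ then have three bounded derivatives, so the argument for $s\le t-2$ applies to every $s$, with constants depending on $t$ and $h_t$. Lemmas~\ref{lm:one}(i), \ref{lm:one}(iii), and~\ref{lm:mom} do not use (d). The error for $h_t$ is thus $O(\omega_n)$, which proves \eqref{eq:old}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $\ell(z;\theta)=\|z-\theta\|^2/2$ and $\theta_0=0$. Let $\cD(u)$ be the law of $g(u)+\zeta$, where $\zeta$ has independent centered logistic coordinates of variance one. If $g$ is continuously differentiable and $\rho$-Lipschitz with $g(0)=0$, then $G=g$, $\Sigma\equiv I$, and $\theta_s=0$. The densities are positive and the score is bounded, so the assumptions of \citet{gao} hold.

The iterates satisfy $\hth_{s+1}=g(\hth_s)+\xi_s/\sqrt n$. The coordinates of the $\xi_s$ are independent with variance one. Any nonzero linear combination of them is symmetric and log-concave, with kurtosis at most $5$.

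Suppose the second coordinate of $\sqrt n\,\hth_t$ is $N+B$. Here $N$ is such a combination with variance at most $\sigma^2$, and $B\ge0$ is independent of $N$. The function $x\mapsto\PP(-x<N\le0)$ is concave on $[0,\infty)$, and it is at least $3/8$ at $x=2\sigma$ by Chebyshev's inequality. Testing the half-space where the second coordinate is positive gives
\begin{equation}\label{eq:half}
\Delta_{n,t}\ge\tfrac38\,\E\min\{1,B/(2\sigma)\}.
\end{equation}

\textbf{Step 1: the map.}
Put $r=\sqrt{v/n}$, $\eta=\min\{\omega(r),(mv)^{-1/2}\}/320$, and $\lambda=\mu-\eta$. Let $q(0)=0$, $q'(x)=\eta\min(1,x_+/r)$, and
\[
g(u)=\bigl(\rho u_1-q(u_1),\ \lambda u_2+q(u_1),\ 0,\dots,0\bigr).
\]
The Jacobian has nonnegative entries, with row and column sums at most $\rho$. Hence $\|\nabla g\|\le\rho$. Over distance $h$ it changes by at most $\sqrt2\,\eta\min(1,h/r)\le\omega(h)$. So Assumption~\ref{as:reg} holds.

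\textbf{Step 2: the first coordinate.}
Let $x_s$ be the first coordinate of $\sqrt n\,\hth_s$. Let $y_0=0$ and $y_{s+1}=\rho y_s+\xi_{s,1}$, so that $\operatorname{Var}(y_s)=v_s$. Since $0\le q(x)\le\eta x_+$,
\[
0\le y_s-x_s=\sum_{i<s}\rho^{s-1-i}\sqrt n\,q(x_i/\sqrt n)\le\eta\sum_{i<s}\rho^{s-1-i}|y_i|.
\]
For $s\le t$, the sum $\sum_{i<s}\rho^{s-1-i}\sqrt{v_i}$ is at most $t\sqrt{v_s}$ if $\rho\ge1$, and at most $2m\sqrt{v_s}$ if $\rho<1$. In both cases $\E(y_s-x_s)\le2\eta\sqrt{mv}\sqrt{v_s}\le\sqrt{v_s}/160$. Symmetry and the Paley--Zygmund inequality give $\PP(y_s\ge\sqrt{v_s}/2)\ge1/20$. By Markov's inequality,
\begin{equation}\label{eq:pz}
\PP(x_s\ge\sqrt{v_s}/4)\ge1/40\qquad(1\le s\le t).
\end{equation}

\textbf{Step 3: the second coordinate.}
It has the form $N+B$, with $\sigma^2=m$ and
\[
B=\sum_{j=1}^t\lambda^{j-1}\sqrt n\,q(x_{t-j}/\sqrt n).
\]
Consider $1\le j\le\lceil m/8\rceil$, and note that $\lceil m/8\rceil\le t/2$. Since $1-\mu\le1/m$ and $\eta\le1/m$, we have $\lambda^{j-1}\ge1/2$ and $\mu^{j-1}\ge7/8$. As $m_{t-j}\ge m/2$ and $\mu\ge1/2$, it follows that $v_{t-j}\ge\mu^{2j}v/2\ge v/16$.

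On the event in \eqref{eq:pz} with $s=t-j$, we have $x_s/\sqrt n\ge r/16$. The $j$th term of $B$ is then at least $\eta\sqrt v/1024$. The fraction of these indices $j$ for which the event occurs has mean at least $1/40$. So it is at least $1/80$ with probability at least $1/80$, and then $B\ge c\eta m\sqrt v$. Now \eqref{eq:half} gives $\Delta_{n,t}\ge c\eta\sqrt{mv}$, which is a constant multiple of $\min(1,\mathcal E_{n,t})$.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
Under the conditions of part (a), let $Q_s=\nabla^2G(\theta_s)$, a symmetric bilinear map of norm at most $L$. Since $\|A_s\|\le1$, the formulas
\[
[x]_s^2=\|x\|^2-\|A_sx\|^2,\qquad [w]_{s,*}^2=\|w\|^2-\|A_s^\top w\|^2
\]
define seminorms. They measure the contraction in round $s$.

\begin{lemma}[Rigidity]\label{lm:rigid}
For all $x,z,w\in\R^d$,
\begin{align}
|\langle A_sx,Q_s(x,z)\rangle|&\le C\|x\|\,[x]_s\|z\|,\label{eq:r1}\\
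|\langle w,Q_s(x,x)\rangle|&\le C\bigl(\|w\|\|x\|\,[x]_s+[w]_{s,*}\|x\|^2\bigr).\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
We omit the index $s$. For unit $x,z$, the function $p(h)=1-\|\nabla G(\theta+hz)x\|^2$ is nonnegative on $[-1,1]$ and has a $C$-Lipschitz derivative. Hence $|p'(0)|\le p(0)/h+Ch$ for $0<h\le1$. We have $p(0)=[x]^2$ and $p'(0)=-2\langle Ax,Q(x,z)\rangle$. Taking $h=[x]$, or $h\downarrow0$ if $[x]=0$, proves \eqref{eq:r1}.

For unit $x,y$, apply \eqref{eq:r1} to $x+y$, to $x$, and to $y$, each time with $z=x$. Subtracting gives
\[
|\langle Ay,Q(x,x)\rangle+\langle Ax,Q(y,x)\rangle|\le C([x]+[y]).
\]
By the symmetry of $Q$ and \eqref{eq:r1}, the second inner product is at most $C[x]$ in absolute value. By homogeneity, for all $x,y$,
\[
|\langle Ay,Q(x,x)\rangle|\le C(\|y\|\|x\|[x]+[y]\|x\|^2).
\]
Finally write $w=Ay+w'$, with $y=A^\top w$ and $w'=(I-AA^\top)w$. Since $0\preceq AA^\top\preceq I$, both $[y]$ and $\|w'\|$ are at most $[w]_*$. This proves \eqref{eq:r2}.
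\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
We may assume $m\le c_0\sqrt n$. Lemma~\ref{lm:mom} and Cauchy--Schwarz give
\[
\E[I_s\|e_s\|^2]\le\frac{Cm}n,\qquad\E[I_s\|e_s\|^3]\le\frac{C\sqrt m}n,\qquad\E[(1-I_s)\|e_s\|]\le\frac Cn.
\]
Also $\sum_{j\le t}a_j\le C\sqrt m$, and $R_s=Q_s(e_s,e_s)/2+O(\|e_s\|^3)$ when $I_s=1$. Insert these bounds in Lemma~\ref{lm:tel} and apply \eqref{eq:r2} to each row of $M_s$. With $\tau_s=\|M_s\|_F^2-\|M_sA_s\|_F^2$, we obtain
\begin{equation}\label{eq:two}
\Delta_{n,t}\le\frac{Cm}{\sqrt n}\Bigl(1+\sum_{s<t}\sqrt{\tau_s}\Bigr)+C\sqrt m\sum_{s<t}a_{t-s}\bigl(\E[I_s[e_s]_s^2]\bigr)^{1/2}.
\end{equation}
We bound both sums by telescoping.

\textbf{Step 1: contraction of $M_s$.}
We have $\Phi_{s-1}=\Phi_sA_s$ and $\Gamma_{s-1}\succeq\Gamma_s$, so $\|M_{s-1}\|_F\le\|M_sA_s\|_F$. Thus $\tau_s\le\|M_s\|_F^2-\|M_{s-1}\|_F^2$, where $M_{-1}=0$. By Lemma~\ref{lm:smoothing},
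\begin{equation}\label{eq:d1}
\sum_{s\le t-K}\tau_s\le Ca_K^2\qquad(1\le K\le t).
\end{equation}

\textbf{Step 2: contraction of the error.}
We use $y_s$ and $\phi_p$ from the proof of Lemma~\ref{lm:mom}. If $I_s=1$, then \eqref{eq:r1} gives
\[
\|y_s\|^2=\|A_se_s\|^2+\langle A_se_s,Q_s(e_s,e_s)\rangle+O(\|e_s\|^4)\le\|e_s\|^2-\tfrac12[e_s]_s^2+C\|e_s\|^4.
\]
It follows that $\phi_2(y_s)\le\phi_2(e_s)-[e_s]_s^2+C\|e_s\|^4$. For $\|e_s\|\le1/4$ this is the last display multiplied by two. For $1/4<\|e_s\|\le1$ it follows from $\phi_2(y_s)\le\phi_2(e_s)$ by enlarging $C$.

When $I_s=1$, the first inequality in \eqref{eq:near} bounds the conditional mean of $\phi_2(e_{s+1})$ by $\phi_2(y_s)+C/n$. When $I_s=0$, \eqref{eq:far} bounds it by $\phi_2(e_s)+C\phi_4(e_s)$. Since $\E\phi_4(e_s)\le C/n$,
\[
\E[I_s[e_s]_s^2]\le\E\phi_2(e_s)-\E\phi_2(e_{s+1})+C/n.
\]
Summing over any set of at most $K$ consecutive rounds gives
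\begin{equation}\label{eq:d2}
\sum_s\E[I_s[e_s]_s^2]\le C(m+K)/n.
\end{equation}

\textbf{Step 3: summation.}
Group the rounds by $K\le t-s<2K$, where $K\le t$ is a power of two. By Cauchy--Schwarz, \eqref{eq:d1}, and \eqref{eq:d2}, one group contributes to \eqref{eq:two} at most
\[
\frac{Cm}{\sqrt n}\,\sqrt K\,a_K\sqrt{1+K/m}\le\frac{Cm}{\sqrt n}\,e^{-K/(16m)}\sqrt{1+K/m}.
\]
The inequality uses \eqref{eq:a} and \eqref{eq:m}. The sum over $K$ is at most $Cm\log(2m)/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b)]
Use the model of Appendix~\ref{app:lower} with
\[
g(u)=\rho\,(\sin u_1,\ 1-\cos u_1,\ 0,\dots,0),
\]
so that $\|\nabla g\|=\rho$. Let $x_s$ now denote the first coordinate of $\hth_s$. For $s\le t$ we have $\E x_s^2\le m/n$ and $\E x_{s+1}^4\le\rho^2\E x_s^4+11m/n^2$. Hence $\E x_s^4\le11m^2/n^2\le1/n$. Since $\sin^2x\ge x^2-x^4/3$, we get $\E x_{s+1}^2\ge\rho^2\E x_s^2+1/(2n)$. So $\E x_{t-1}^2\ge m_{t-1}/(2n)\ge m/(4n)$.

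Inequality \eqref{eq:half} applies with $\sigma=1$ and $B=\rho Y$, where $Y=\sqrt n(1-\cos x_{t-1})$. We have $\min(1,Y)\ge Y-Y^2/4\ge\sqrt n\,x_{t-1}^2/2-nx_{t-1}^4/9$. Therefore, as $m\le\sqrt n/20$,
\[
\E\min(1,Y)\ge\frac{m}{8\sqrt n}-\frac{11m^2}{9n}\ge\frac m{16\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:ci}}

\begin{proof}[Proof of Corollary~\ref{cor:rep}]
The distance over convex sets is invariant under invertible linear maps. So the vectors $\sqrt n\,V_t^{-1/2}(\hth_t^{(j)}-\theta_t)$ converge jointly to $J$ independent standard normal vectors. Hotelling's statistic has the same invariance and is almost surely continuous at the limit. There it has the scaled $F$ distribution used in $\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
By \eqref{eq:window}, $k\to\infty$ and $n\kappa^2\to\infty$. So for large $n$ Lemma~\ref{lm:mom} applies at every horizon, with $v_s\le1/\kappa$. Put $\Sigma_*=\Sigma(\ps)$. For $s\ge b$ we have $\|\theta_s-\ps\|\le n^{-1/2}$, and Assumption~\ref{as:reg}(b) gives
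\[
\|A-A_s\|+\|\Sigma_*-\Sigma_s\|\le L\|\theta_s-\ps\|.
\]
Letting $s\to\infty$ shows that $\Sigma_*\succeq I/L$.

\textbf{Step 1: linearization.}
For $s\ge b$, let $z_s=\hth_s-\ps$, so that $\E\|z_s\|\le C(n\kappa)^{-1/2}$. Let $W_s$ be the linear term of Lemma~\ref{lm:one}(i) in round $s$ if $I_s=1$, and zero otherwise. Define $\varrho_s$ by
\[
z_{s+1}=Az_s+W_s/\sqrt n+\varrho_s.
\]
If $I_s=1$, the conditional mean of $\|\varrho_s\|$ is at most $C(\|e_s\|^2+1/n)$, by Assumption~\ref{as:reg}(b) and Lemma~\ref{lm:one}(i). If $I_s=0$, it is at most $C\|e_s\|$, by Lemma~\ref{lm:one}(iii). Hence $\E\|\varrho_s\|\le C/(n\kappa)$.

Sum the identity $(I-A)z_s=z_s-z_{s+1}+W_s/\sqrt n+\varrho_s$ over block $j$. This gives
\[
Y_j:=\sqrt{nk}\,\Sigma_*^{-1/2}(I-A)(\bar\theta_j-\ps)=N_j+E_j,\qquad N_j=\frac1{\sqrt k}\sum_{s\in\text{block }j}\Sigma_*^{-1/2}W_s,
\]
where
\begin{equation}\label{eq:rem}
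\frac1{\sqrt J}\sum_{j=1}^J\E\|E_j\|\le C\sqrt{\frac J{k\kappa}}+C\sqrt{\frac{Jk}{n\kappa^2}}\to0.
\end{equation}

\textbf{Step 2: limits.}
The $W_s$ are martingale differences with bounded conditional third moments. Their conditional covariances $I_s\Sigma(\hth_s)$ are within $C(n\kappa)^{-1/2}$ of $\Sigma_*$ in $L^1$. The martingale central limit theorem and \eqref{eq:rem} give $J^{-1/2}\sum_jY_j\xrightarrow{d}\cN(0,I)$. The matrix $\Vps^{-1/2}(I-A)^{-1}\Sigma_*^{1/2}$ is orthogonal, so the first assertion follows.

Hotelling's statistic for the $\bar\theta_j$ at $\ps$ equals that for the $Y_j$ at zero. By passing to subsequences, we may assume that $J$ is constant or tends to infinity. If $J$ is constant, the martingale central limit theorem shows that $Y_1,\dots,Y_J$ converge jointly to independent standard normal vectors. Coverage follows as in Corollary~\ref{cor:rep}.

Suppose $J\to\infty$. Burkholder's inequality gives $\E\|N_j\|^3\le C$. The conditional mean of $N_jN_j^\top$ given the rounds before block $j$ tends to $I$ in $L^1$, uniformly in $j$. The deviations from these means are martingale differences bounded in $L^{3/2}$, so their average tends to zero. Thus $J^{-1}\sum_jN_jN_j^\top\xrightarrow{P}I$. By \eqref{eq:rem},
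\[
\frac1J\sum_j\|E_j\|^2\le\Bigl(\frac1{\sqrt J}\sum_j\|E_j\|\Bigr)^2\xrightarrow{P}0.
\]
So the sample covariance of the $Y_j$ tends to $I$, which is the last assertion. The statistic then converges to $\chi^2_d$, and the threshold in $\mathcal R$ converges to $\chi^2_{d,1-\delta}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rgd}}
The proofs of these results use only Lemma~\ref{lm:one}, Assumption~\ref{as:reg}(b) and (d), and the Lipschitz bound on $G$. For a gradient step, Lemma~\ref{lm:one}(i) holds with $D=0$, and (ii) follows from \eqref{eq:sz}. The map $u\mapsto u-\alpha\nabla\ell(z;u)$ is $(1-\alpha\gamma)$-Lipschitz. Replacing $z$ by $z'$ moves its value by at most $\alpha\beta\|z-z'\|$. The coupling in Lemma~\ref{lm:one}(iii) therefore proves both that part and the Lipschitz bound, with $\rho=1-\alpha\gamma+\alpha\beta\varepsilon$. When $\rho<1$, the fixed point of $G$ is again $\ps$.\qed

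\end{document}
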